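\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ts}{\theta^*}
\newcommand{\hth}{\widehat\theta}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{An Optimal Bahadur Representation for the Distributed Linear Support Vector Machine\\ in Every Sublinear Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-round distributed linear-type (MDL) estimator of Wang, Yang, Chen and Liu (2019) fits a linear support vector machine to $n$ observations with $p$ features held on many machines. Their bound on its Bahadur remainder is $(p/n)^{3/4}(\log n)^{1/2}$, which gives asymptotic normality for $p$ up to about $n^{1/3}$. We show that, for every $p=o(n)$, the remainder is the sum of a nonrandom shift of length $O(p/n)$ and a random vector of order $n^{-1/2}(p/n)^{1/4}$ in each direction. Hence every linear combination of the estimator is asymptotically normal about a nonrandom center, with the classical sandwich variance. The uncorrected confidence intervals are valid in all directions when $p^2=o(n)$, and for all but $O(p^2/n)$ coordinates when $p=o(n)$. We assume no more about the data than the original paper does. A matching lower bound shows that no estimator, however it is centered, has a remainder of smaller order. In a Gaussian example we compute the shift and find that $p^2=o(n)$ is necessary for the intervals to be valid in all directions.
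\end{abstract}

\section{Introduction}
\label{sec:intro}

Data sets that have to be spread over many machines often have many features as well. A method of distributed inference should therefore come with guarantees that survive when the dimension $p$ is a large power of the sample size $n$. This is a difficult requirement for the linear support vector machine (SVM). The hinge loss has a kink, and the target is a population risk minimizer, with no regression model or independent noise behind it.

\citet{wang2019} introduced the multi-round distributed linear-type (MDL) estimator $\theta^{(q)}$ for this problem. It refines a rough initial estimator by $q$ weighted least squares steps. Their main theorem is a Bahadur representation. With enough rounds and a negligible penalty, its remainder has Euclidean norm $O_\PP((p/n)^{3/4}(\log n)^{1/2})$. From it they derive asymptotic normality and confidence intervals for $p=o(n^{1/3}/(\log n)^{2/3})$. The estimator is consistent for much larger $p$, and the representation says nothing about its distribution there.

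In this paper we determine that distribution for all $p=o(n)$. For a negligible penalty, our representation takes the form
\begin{equation}\label{eq:intro}
\theta^{(q)}-\ts=\underbrace{D^{-1}\frac1n\sum_{i=1}^n\xi_i}_{\text{linear term}}
+\underbrace{b_n}_{\text{nonrandom}}+\underbrace{\widetilde r_n}_{\text{random}},
\end{equation}
where $\ts$ minimizes the hinge risk, $D$ is the Hessian of that risk, and the $\xi_i$ are the hinge scores. We prove that
\[
\|b_n\|=O(p/n),\qquad v^\T\widetilde r_n=O_\PP\bigl(n^{-1/2}(p/n)^{1/4}\bigr)
\quad\text{for each unit vector }v.
\]
Our contributions are the following three.
\begin{enumerate}
\item We prove \eqref{eq:intro} for every $p=o(n)$. In each direction, the bound on the random part is smaller than the earlier bound by a factor $\sqrt{p\log n}$. We also remove the logarithm from the Euclidean bound, for every fixed number of rounds.
\item We show that $\theta^{(q)}$ is asymptotically normal about $\ts+b_n$ in every direction whenever $p=o(n)$. The intervals of \citet{wang2019} are then valid without correction in all directions if $p^2=o(n)$. For larger $p$ they remain valid on a hyperplane of directions, and for all but a fraction $O(p/n)$ of the coordinates.
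\item We prove that these results are sharp. No estimator has a remainder of smaller order, even with access to the pooled data and an arbitrary nonrandom centering. For two Gaussian classes, $b_n$ has exact order $p/n$.
\end{enumerate}
The update rule and the bandwidths are those of \citet{wang2019}. We ask slightly more of the smoothing function, and the one they use qualifies. We also run some additional rounds. Their number is bounded if $p\le n^{\nu}$ with $\nu<1$, and four suffice if $p\le\sqrt n$.

Section~\ref{sec:related} compares these results with earlier ones. Section~\ref{sec:method} sets up the problem and the estimator, and Section~\ref{sec:theory} states the representation and its consequences. Section~\ref{sec:example} contains the Gaussian example and the lower bound. Section~\ref{sec:conclusion} lists what remains open. All proofs are in Appendix~\ref{app}.

\section{Related Works}
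\label{sec:related}

The representation goes back to \citet{bahadur1966}, and \citet{kiefer1967} found the exact order of its remainder for sample quantiles. \citet{koo2008} proved it for the linear SVM with fixed $p$. The MDL estimator combines the smoothing of \citet{horowitz1998} with the multi-round scheme of \citet{chen2019}. Later work used convolution smoothing. For quantile regression this gives a normal approximation when $p=o(n^{3/8})$ \citep{he2023}. \citet{rybak2025} developed the corresponding non-asymptotic theory for the SVM, which is the closest subsequent work on our problem. These analyses control the Euclidean norm of a remainder and need $p$ to be of smaller order than $n^{1/2}$. Inference for the SVM in higher dimension has been obtained under sparsity \citep{liang2024,zhou2026}, which we do not assume.

A second line of research concerns smooth losses. \citet{portnoy1988} identified the threshold $p^2=o(n)$ in exponential families. For three times differentiable estimating equations, \citet{lin2024} isolated a nonrandom bias and showed that the rest of the remainder is negligible up to $p\approx n^{2/3}$. In that range they also remove the bias by the jackknife. When $p$ is proportional to $n$, normality about the mean was proved by \citet{lei2018} for linear models with independent errors and a smooth, strongly convex loss. \citet{louart2026} proved it for regularized risk minimizers, assuming uniform curvature and smoothness and a Poincar\'e inequality for the features. These theorems do not cover the MDL estimator. Its smoothed loss need not be convex, the higher derivatives of that loss diverge with $n$, and the penalty may be zero. Moreover, our features need not satisfy a Poincar\'e inequality, and even their norm need not concentrate.

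We borrow several ideas. Conditioning on all but one direction of the features is the slicing argument of \citet{wang2019}. Perturbing one observation at a time is the leave-one-out method, as in \citet{elkaroui2013}. We turn such perturbations into moment bounds by the inequality of \citet{efron1981}, as extended by \citet{bblm2005}. Treating the mean of a remainder separately from its fluctuation was done for principal components by \citet{kl2016}. The lower bound uses an Assouad-type hypercube prior and a draw from the posterior. The main new step is Lemma~\ref{lem:stable}, which controls all $n$ perturbations together in spectral norm.

\section{Methodology}
\label{sec:method}

\subsection{Preliminaries}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\R^p\times\{-1,1\}$. Put $d=p+1$ and $Z=Y(1,X^\T)^\T\in\R^d$, and define $Z_i$ likewise. A vector $\theta\in\R^d$ lists the intercept and the slopes of a hyperplane. Write
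\[
u(\theta)=1-Z^\T\theta,\qquad u_i(\theta)=1-Z_i^\T\theta,\qquad L(\theta)=\E[u(\theta)_+].
\]
The target $\ts$ is the minimizer of $L$. Let $\epsilon=u(\ts)$ and
\[
I_i=\one\{u_i(\ts)\ge0\},\qquad \xi_i=Z_iI_i,\qquad \bar\xi=\frac1n\sum_{i=1}^n\xi_i.
\]
The Hessian, the score covariance and the sandwich variance are
\[
D=\lim_{t\downarrow0}\frac{\E[ZZ^\T\one\{|\epsilon|\le t\}]}{2t},\qquad
G=\E[\xi_1\xi_1^\T],\qquad \sigma_v^2=v^\T D^{-1}GD^{-1}v.
\]
The ridge penalty is $\lambda\theta^\T J\theta/2$, where $\lambda\ge0$ and $J=\mathrm{diag}(0,1,\dots,1)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $B(\rho)$ for the closed ball of radius $\rho$ about $\ts$. The standard normal density and distribution function are $\phi$ and $\Phi$. The dimension, the penalty and the law of the data may all change with $n$.

\subsection{The MDL Estimator}

Fix a smooth function $H$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and set $\psi(t)=H(t)+tH'(t)$. For a bandwidth $\eta>0$, let
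\[
F_\eta(\theta)=\frac1n\sum_{i=1}^nZ_i\,\psi\Bigl(\frac{u_i(\theta)}\eta\Bigr)-\lambda J\theta,\qquad
V_\eta(\theta)=\frac1{n\eta}\sum_{i=1}^nZ_iZ_i^\T H'\Bigl(\frac{u_i(\theta)}\eta\Bigr).
\]
In one round, every machine reports its part of these two sums, and the center computes
\[
T_\eta(\theta)=\theta+V_\eta(\theta)^{-1}F_\eta(\theta).
\]
This is the weighted least squares update of \citet{wang2019}, rearranged. We set $T_\eta(\theta)=\theta$ if the matrix is singular. Starting from an estimator with $\|\theta^{(0)}-\ts\|=O_\PP(a_n)$, the MDL iterates are
\begin{equation}\label{eq:mdl}
\theta^{(g)}=T_{h_g}(\theta^{(g-1)}),\qquad h_g=\max\bigl(h,a_n^{2^{g-1}}\bigr),\qquad
h=\max\bigl(\lambda,\sqrt{p/n}\bigr).
\end{equation}
Let $q_0$ be the first $g\ge1$ with $h_g=h$.

The initial estimator may depend on the data in any way. The next proposition gives two choices, both justified by standard arguments. Its conditions are listed in Section~\ref{sec:theory}.

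\begin{proposition}\label{prop:init}
Assume (C0)--(C3).
\begin{enumerate}
\item[(a)] If $p=o(m)$ and $\theta^{(0)}$ minimizes the empirical hinge loss of $m$ observations, one may take $a_n=\sqrt{p/m}$.
\item[(b)] Let $p=o(n)$ and $\ell\to\infty$. Set $\vartheta_0=0$ and $\vartheta_{t+1}=\vartheta_t+\ell^{-1/2}n^{-1}\sum_iZ_i\one\{u_i(\vartheta_t)\ge0\}$. For $\theta^{(0)}=\ell^{-1}\sum_{t<\ell}\vartheta_t$, one may take $a_n=\ell^{-1/4}+\sqrt{p/n}$.
\end{enumerate}
\end{proposition}

Choice (a), computed on one machine, gives exactly the original algorithm. Choice (b) costs $\ell$ preliminary rounds, where $\ell$ may grow arbitrarily slowly. It places no restriction on the local sample sizes.

\section{Theoretical Results}
\label{sec:theory}

From round $q_0$ on, the algorithm repeats the map $T_h$, so we expect it to approach a zero of $F_h$. Put $\cB=B(h^{5/6})$. Define $\hth$ to be the zero of $F_h$ in $\cB$ if there is exactly one, and $\hth=\ts$ otherwise. This bounded, symmetric function of the sample is used only in the analysis. Set
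\[
b_n=\E\hth-\ts+\lambda D^{-1}J\ts,\qquad r_n=\hth-\E\hth-D^{-1}\bar\xi,\qquad
\varepsilon_{n,q}=\theta^{(q)}-\hth.
\]
These are the shift, the centered remainder and the optimization error. To bound them we use the following conditions, in which $0<c_0\le1$ and $C_0$ are fixed constants.

\begin{enumerate}
\item[(C0)] $\E\xi_1=0$ and $\lambda_{\min}(D)\ge c_0$.
\item[(C1)] $\|\ts\|\le C_0$, and $e^\T\ts\ge c_0$ for a unit vector $e$.
\item[(C2)] Given $W=Z-ee^\T Z$, the variable $e^\T Z$ has a density $f(\cdot\,|\,W)$ that is bounded by $C_0$ and is $C_0$-Lipschitz.
\item[(C3)] $\E\exp\{(v^\T Z)^2/C_0^2\}\le2$ for every unit vector $v$.
\item[(C4)] $H$ is twice differentiable on $\R$ and $H''$ is Lipschitz.
\end{enumerate}

Conditions (C0)--(C3) follow from those of \citet{wang2019}, who take $e$ along a coordinate axis and impose further bounds on $f$. Condition (C4) concerns only the user's choice of $H$. It is slightly stronger than their requirement that $H''$ be bounded, and it holds for their choice $H'(t)=\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. Throughout, $c$ and $C$ denote positive constants that depend only on $c_0$, $C_0$ and $H$.

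Two more matrices enter the analysis. The first is $A_\eta=-\nabla F_\eta$. The second is $Q_\eta(\theta)=n^{-1}\sum_{i\in S_\eta(\theta)}Z_iZ_i^\T$, where
\[
S_\eta(\theta)=\bigl\{i:\ |u_i(\theta)|\le2\eta\ \text{ or }\ \one\{u_i(\theta)\ge0\}\ne I_i\bigr\}
\]
collects the observations that lie near the margin or have crossed it. Our first proposition describes a single round, with no logarithmic loss.

\begin{proposition}\label{prop:step}
Assume (C0)--(C4). Let $p\le s\le n\rho^2$ and $\max(\lambda,s/n)\le\eta\le\rho\le c_0/3$, and put $\omega=\rho+\eta^{-1}\sqrt{\rho s/n}$. With probability at least $1-Ce^{-s}$, the following hold for all $\theta\in B(\rho)$:
\begin{enumerate}
\item[(a)] $\|V_\eta(\theta)-D\|+\|A_\eta(\theta)-D\|\le C\omega$ and $\|Q_\eta(\theta)\|\le C\rho$;
\item[(b)] $\|\bar\xi\|\le C\sqrt{s/n}$ and $\|F_\eta(\ts)-\bar\xi+\lambda J\ts\|\le C(\eta^2+\sqrt{\eta s/n})$;
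\item[(c)] if $\omega\le c$, then $\|T_\eta(\theta)-\ts-D^{-1}(\bar\xi-\lambda J\ts)\|\le C\omega\rho$.
\end{enumerate}
\end{proposition}

The second proposition describes the limit of the iteration.

\begin{proposition}\label{prop:fixed}
Assume (C0)--(C4) and $h\le c$. Then $\|b_n\|\le Ch^2$, and
\begin{equation}\label{eq:moment}
\sup_{\|v\|=1}\bigl(\E|v^\T r_n|^k\bigr)^{1/k}\le C\sqrt{kh/n}\qquad\text{for }2\le k\le2+\log p.
\end{equation}
\end{proposition}

Together they give the main theorem.

\begin{theorem}\label{thm:bahadur}
Assume (C0)--(C4), $p=o(n)$, $\lambda=o(1)$ and $\|\theta^{(0)}-\ts\|=O_\PP(a_n)$ with $a_n=o(1)$.
\begin{enumerate}
\item[(a)] For every fixed $q\ge1$,
\[
\bigl\|\theta^{(q)}-\ts-D^{-1}(\bar\xi-\lambda J\ts)\bigr\|=O_\PP\Bigl(\sqrt{ph_q/n}+h_q^2\Bigr).
\]
\item[(b)] Let $q=q_n$ satisfy
\begin{equation}\label{eq:q}
q\ge q_0-2+\frac{3\log n}{2\log(1/h)}.
\end{equation}
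Then
\begin{equation}\label{eq:bahadur}
\theta^{(q)}-\ts=D^{-1}(\bar\xi-\lambda J\ts)+b_n+r_n+\varepsilon_{n,q},
\end{equation}
where $b_n$ is nonrandom, $\E r_n=0$, and for all large $n$
\[
\|b_n\|\le C\Bigl(\frac pn+\lambda^2\Bigr),\qquad
\|\E[r_nr_n^\T]\|\le\frac{Ch}n,\qquad
\E\|r_n\|_\infty\le C\sqrt{\frac{h\log(2p)}n}.
\]
Moreover, $\|\varepsilon_{n,q}\|\le\sqrt{h/n}$ with probability tending to one.
\end{enumerate}
\end{theorem}

With $a_n=\sqrt{p/m}$, part (a) is Theorem 4.3 of \citet{wang2019} (arXiv numbering) without the factor $\sqrt{\log n}$. It also relaxes their conditions $p=O(m/(\log n)^2)$ and $\lambda=O(1/\log n)$ to $p=o(m)$ and $\lambda=o(1)$. Part (b) is the main improvement. When $\lambda\le\sqrt{p/n}$, the random remainder $r_n+\varepsilon_{n,q}$ has order $n^{-1/2}(p/n)^{1/4}$ in each direction and $(p/n)^{3/4}$ in Euclidean norm. In this case \eqref{eq:q} reads
\[
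q\ge q_0+1+\frac{3\log p}{\log(n/p)}.
\]

\begin{remark}[Idea of the proof]
Replacing one observation moves $\hth$ by about $\sqrt p/n$. This changes each $u_j(\hth)$ by at most about $p/n$, which is much less than $h$. On this scale the smoothed score is almost linear. Bounding the $n$ linearization errors one by one would lose a power of $p$. We instead arrange the $n$ perturbations as the rows of a matrix. The spectral norm of the matrix of errors turns out to be a small multiple of the spectral norm of that matrix, so the errors can be absorbed. The Efron--Stein inequality then gives \eqref{eq:moment}.
\end{remark}

For inference, let $\widehat\sigma_v^2=v^\T\widehat D^{-1}\widehat G\widehat D^{-1}v$ be the plug-in variance of \citet{wang2019}, where
\[
\widehat D=V_h(\theta^{(q-1)}),\qquad \widehat G=\frac1n\sum_{i=1}^nZ_iZ_i^\T\one\{u_i(\theta^{(q)})\ge0\}.
\]

\begin{theorem}\label{thm:normal}
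Under the conditions of Theorem~\ref{thm:bahadur}(b), put $\nu_v=\sqrt n\,v^\T(b_n-\lambda D^{-1}J\ts)/\sigma_v$. Then
\[
\sup_{v\ne0}\ \sup_{x\in\R}\ \Bigl|\PP\Bigl(\frac{\sqrt n\,v^\T(\theta^{(q)}-\ts)}{\sigma_v}\le x\Bigr)-\Phi(x-\nu_v)\Bigr|\to0,
\]
and $\sup_{v\ne0}|\widehat\sigma_v/\sigma_v-1|\to0$ in probability.
\end{theorem}

The shift is a single vector, so it can affect only a few orthogonal directions. Fix $\alpha\in(0,1)$ and $z=\Phi^{-1}(1-\alpha/2)$. Let $\pi_n(v)$ be the probability that the interval $v^\T\theta^{(q)}\pm z\widehat\sigma_v/\sqrt n$ contains $v^\T\ts$.

\begin{theorem}[Coverage of the uncorrected intervals]\label{thm:cover}
Assume the conditions of Theorem~\ref{thm:bahadur}(b) and $\lambda=o(n^{-1/2})$.
\begin{enumerate}
\item[(a)] If $p^2=o(n)$, then $\pi_n(v)\to1-\alpha$ uniformly over $v\ne0$.
\item[(b)] For every $p=o(n)$, this convergence is uniform over the nonzero $v$ orthogonal to $b_n$. Also, for each $\delta>0$ and all large $n$, any orthonormal basis contains at most $Cp^2/(n\delta)$ vectors with $|\pi_n(v)-(1-\alpha)|>\delta$.
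\item[(c)] Let $\lambda=0$. For every $p=o(n)$, the convergence is uniform over the nonzero $v$ for which there is a matrix $O$ such that $Ov=-v$ and $OZ$ has the same law as $Z$.
\end{enumerate}
\end{theorem}

\begin{remark}[Testing an irrelevant feature]
Suppose that the $j$th feature is an affine function of the others plus a noise term. Suppose also that the noise is symmetric about zero given the label and the other features. Reversing the sign of the noise is a linear map of $Z$, and it satisfies (c) with $v$ the $j$th coordinate vector. Then $\theta_j^*=0$, and the Wald test of this hypothesis has asymptotic level $\alpha$ for all $p=o(n)$. This covers any feature that does not enter the Bayes rule for two Gaussian classes with a common covariance matrix.
\end{remark}

\section{A Gaussian Example and Optimality}
\label{sec:example}

We now study the model
\begin{equation}\label{eq:model}
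\PP(Y=1)=\PP(Y=-1)=\tfrac12,\qquad X\,|\,Y\sim N(Y\mu,\Id),\qquad\|\mu\|=1.
\end{equation}
Up to rescaling, it includes the simulation model of \citet{wang2019}. The formula for $\ts$ below is due to them. Put $\bar\mu=(0,\mu^\T)^\T$ and $\Lambda(x)=\Phi(x-1)-\phi(x-1)$.

\begin{claim}\label{claim}
The function $\Lambda$ has a unique positive zero $\tau$, and $\tau<3/4$. Put $\gamma=\phi(\tau-1)$. Under \eqref{eq:model},
\[
\ts=\bar\mu/\tau,\qquad D=\tau\gamma\{\Id-(1-\tau^2)\bar\mu\bar\mu^\T\},\qquad Gv=\gamma v\ \text{ for }v\perp\bar\mu,
\]
and (C0)--(C3) hold with absolute constants.
\end{claim}

\subsection{A Lower Bound for All Estimators}

A subscript $\mu$ marks a quantity defined under \eqref{eq:model} with that value of $\mu$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that the following holds for $p\ge3$ and $n\ge n_0$. Let $\widetilde\theta$ be any estimator based on the pooled data, and let $(b_\mu)$ be any family of nonrandom vectors. Put
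\[
R_\mu=\widetilde\theta-\theta^*_\mu-b_\mu-D_\mu^{-1}\bar\xi_\mu,\qquad t_{n,p}=n^{-1/2}\min(p/n,1)^{1/4}.
\]
If $v$ is the last coordinate vector, then
\[
\sup_\mu\PP_\mu\bigl(|v^\T R_\mu|\ge c\,t_{n,p}\bigr)\ge c,\qquad
\sup_\mu\PP_\mu\bigl(\|R_\mu\|\ge c\sqrt p\,t_{n,p}\bigr)\ge c.
\]
\end{theorem}

Thus the MDL estimator with $\lambda\le\sqrt{p/n}$ attains the best possible order, both direction by direction and in Euclidean norm. In particular, $p=o(n)$ is necessary and sufficient for some estimator to have, after centering, a remainder that is $o_\PP(n^{-1/2})$ uniformly over directions and over the laws satisfying (C0)--(C3).

\subsection{The Size of the Shift}

\begin{theorem}\label{thm:shift}
Assume \eqref{eq:model} and (C4), with $H$ nondecreasing and $\lambda=0$. Put $m_2=\int t^2H'(t)\,dt$. If $p=o(n)$ and $p/\log n\to\infty$, then
\[
\Bigl\|b_n-\varrho\,\frac pn\,\ts\Bigr\|=o(p/n),\qquad
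\varrho=\frac{1-\tau^2}{2\tau^2\gamma}-\frac{m_2(1+\tau-\tau^2)}2>\frac13.
\]
Under the conditions of Theorem~\ref{thm:bahadur}(b), it follows that $\pi_n(\ts)\to1-\alpha$ if and only if $p^2/n\to0$, and that $\pi_n(\ts)\to0$ if $p^2/n\to\infty$.
\end{theorem}

In this model the shift lengthens the coefficient vector and leaves the separating hyperplane in place. A similar inflation is known for logistic regression \citep{sur2019}.

\section{Conclusions and Future Works}
\label{sec:conclusion}

For every $p=o(n)$, the MDL estimator equals its classical linear approximation plus one nonrandom vector, up to a remainder of optimal order. Its asymptotic normality therefore extends from $p\approx n^{1/3}$ to all sublinear dimensions, and only the center changes.

Two questions are left open. When $p$ is of order $\sqrt n$ or larger, we give no valid interval for a direction that is correlated with $b_n$. That would require an estimate of the shift, and perhaps more smoothness than (C2). Our proof also uses the positive bandwidth, so it does not cover the exact minimizer of the unsmoothed hinge loss.

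\appendix
\section{Proofs for Results}
\label{app}

We use two known inequalities. The first is Bernstein's. If $U_1,\dots,U_n$ are i.i.d.\ and $\E[U_1^2e^{c|U_1|}]\le\sigma^2$, then
\begin{equation}\label{eq:bern}
\PP\Bigl(\Bigl|\frac1n\sum_iU_i-\E U_1\Bigr|>C\bigl(\sigma\sqrt{x/n}+x/n\bigr)\Bigr)\le2e^{-x},\qquad x>0.
\end{equation}
The second follows from Theorem 2 of \citet{bblm2005} and Jensen's inequality. Let $U$ be a function of $n$ independent variables, and let $U^i$ be its value when the $i$th variable is replaced by an independent copy. Then
\begin{equation}\label{eq:es}
\|U-\E U\|_{L^k}\le C\sqrt k\,\Bigl\|\Bigl(\sum_i(U-U^i)^2\Bigr)^{1/2}\Bigr\|_{L^k},\qquad k\ge2.
\end{equation}

Fix a $1/4$-net $\mathcal V$ of the unit sphere of $\R^d$ with at most $9^d$ points. Then $\|w\|\le2\max_{\mathcal V}|v^\T w|$ for vectors, and $\|M\|\le2\max_{\mathcal V}|v^\T Mv|$ for symmetric matrices. Put $\widehat\Sigma=n^{-1}\sum_iZ_iZ_i^\T$. For $p\le n$, (C3), \eqref{eq:bern} and a union bound give
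\begin{equation}\label{eq:basic}
\PP(\|\widehat\Sigma\|>C)\le2e^{-n},\qquad\PP(\|Z\|^2>x)\le2\cdot9^de^{-cx}.
\end{equation}

By (C4), $\psi$ and $\psi'=2H'+tH''$ are bounded and Lipschitz, and $\psi(t)=\one\{t\ge0\}$ for $|t|\ge1$. Since $\psi=(tH)'$, integration by parts gives
\begin{equation}\label{eq:psi}
\int_{-1}^1\psi=1,\qquad\int\psi'=1,\qquad\int t\psi'=0,\qquad\int t^2\psi'=-m_2,\qquad\int\psi\psi'=\frac12.
\end{equation}

\subsection{Technical Lemmas}

Let $M_\eta(\theta)=\E[Z\psi(u(\theta)/\eta)]$ and $M_0(\theta)=\E[Z\one\{u(\theta)\ge0\}]$.

\begin{lemma}\label{lem:pop}
Assume (C0)--(C4). Let $\theta\in B(c_0/2)$ and $0<\eta\le1$.
\begin{enumerate}
\item[(a)] For unit vectors $v,w$, we have $\E[(1+(w^\T Z)^2)e^{c(v^\T Z)^2}\one\{|u(\theta)|\le\eta\}]\le C\eta$.
\item[(b)] If $k$ is bounded, measurable and zero outside $[-1,1]$, then
\[
\Bigl\|\frac1\eta\E\Bigl[ZZ^\T k\Bigl(\frac{u(\theta)}\eta\Bigr)\Bigr]-D\int k\Bigr\|
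\quad\text{and}\quad
\Bigl\|\frac1\eta\E\Bigl[Z\,k\Bigl(\frac{u(\theta)}\eta\Bigr)\Bigr]-D\ts\int k\Bigr\|
\]
are at most $C\|k\|_\infty(\eta+\|\theta-\ts\|)$.
\item[(c)] $\|M_\eta(\theta)+D(\theta-\ts)\|\le C(\eta^2+\|\theta-\ts\|^2)$. This also holds for $\eta=0$.
\item[(d)] The eigenvalues of $D$, $G$ and $\E[ZZ^\T]$ lie in $[c,C]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $e^\T\theta\ge c_0/2$. For $|t|\le1$, define
\[
x_{\theta,t}=\frac{1-t-W^\T\theta}{e^\T\theta},\qquad Z_{\theta,t}=x_{\theta,t}e+W,\qquad
f_{\theta,t}=\frac{f(x_{\theta,t}\,|\,W)}{e^\T\theta}.
\]
Conditioning on $W$ and changing variables gives
\begin{equation}\label{eq:slice}
\E\bigl[\varphi(Z)k(u(\theta)/\eta)\bigr]=\eta\int_{-1}^1k(t)\,\E\bigl[\varphi(Z_{\theta,\eta t})f_{\theta,\eta t}\bigr]\,dt
\end{equation}
for $k$ as in (b) and any $\varphi$ for which the integrals exist. By (C1)--(C3), $f_{\theta,t}\le C$, and $v^\T Z_{\theta,t}$ has sub-Gaussian norm at most $C$. Part (a) follows from \eqref{eq:slice} and the Cauchy--Schwarz inequality.

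The sub-Gaussian norm of $x_{\theta,t}-x_{\ts,0}$ is at most $C(|t|+\|\theta-\ts\|)$. By (C2), so is that of $f_{\theta,t}-f_{\ts,0}$. By H\"older's inequality, $\E[Z_{\theta,t}Z_{\theta,t}^\T f_{\theta,t}]$ and $\E[Z_{\theta,t}f_{\theta,t}]$ are therefore within $C(|t|+\|\theta-\ts\|)$ of their values at $(\ts,0)$. The first value is $D$ by \eqref{eq:slice}. The second is $D\ts$, because $Z_{\ts,0}^\T\ts=1$. This proves (b), and it shows that $\|D\|\le C$.

For (c), the function $k(t)=\psi(t)-\one\{t\ge0\}$ has integral zero by \eqref{eq:psi}. So (b) and $\E\xi_1=0$ give $\|M_\eta(\ts)\|\le C\eta^2$. Taking $k=\psi'$ in (b) gives $\|\nabla M_\eta(\theta)+D\|\le C(\eta+\|\theta-\ts\|)$. Integrate along the segment from $\ts$ to $\theta$. The case $\eta=0$ follows by dominated convergence, since $u(\theta)$ has a density.

For (d), take $k=\one_{[0,1]}$ in (b). This gives $\E[ZZ^\T]\succeq G\succeq\eta(c_0-C\eta)\Id$, and we choose $\eta$ to be a small constant. The upper bounds for these two matrices follow from (C3).
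\end{proof}

Since $M_0=-\nabla L$ on $B(c_0/2)$, part (c) implies
\begin{equation}\label{eq:growth}
L(\theta)-L(\ts)\ge c\|\theta-\ts\|^2\qquad\text{for }\theta\in B(c).
\end{equation}
In particular, the convex function $L$ has no other minimizer.

\begin{lemma}\label{lem:chain}
Assume (C0)--(C4), and let $s,\eta,\rho$ be as in Proposition~\ref{prop:step}. Let $\varphi(z,x)$ be measurable, bounded by $C$, and $C$-Lipschitz in $x$. Suppose that it is constant in $x$ on each of $(-\infty,-3]$ and $[3,\infty)$, and that $\varphi(Z,\epsilon/\eta)=0$ when $|\epsilon|>3\eta$. Put
\[
\Psi(\theta)=\frac1n\sum_iZ_iZ_i^\T\varphi(Z_i,u_i(\theta)/\eta).
\]
Then $\sup_{B(\rho)}\|\E\Psi\|\le C\rho$. With probability at least $1-Ce^{-s}$, we also have $\sup_{B(\rho)}\|\Psi-\E\Psi\|\le C\sqrt{\rho s/n}$.
\end{lemma}

\begin{proof}
Write $\varphi_\theta=\varphi(Z,u(\theta)/\eta)$ and $\delta=s/n$. For $\theta,\theta'\in B(\rho)$,
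\[
|\varphi_\theta-\varphi_{\theta'}|\le\frac C\eta|Z^\T(\theta-\theta')|\int_0^1\one\{|u(t\theta+(1-t)\theta')|\le3\eta\}\,dt.
\]
Hence Lemma~\ref{lem:pop}(a) gives, for every unit vector $v$,
\begin{equation}\label{eq:incr}
\E\bigl[e^{c(v^\T Z)^2}|\varphi_\theta-\varphi_{\theta'}|\bigr]\le C\|\theta-\theta'\|,\qquad
\E\bigl[e^{c(v^\T Z)^2}|\varphi_{\ts}|\bigr]\le C\eta.
\end{equation}
This proves the bound on $\E\Psi$. As $\varphi$ is bounded, \eqref{eq:incr} also shows that \eqref{eq:bern} applies to $(v^\T Z)^2(\varphi_\theta-\varphi_{\theta'})$ with $\sigma^2=C\|\theta-\theta'\|$, and to $(v^\T Z)^2\varphi_{\ts}$ with $\sigma^2=C\eta$.

Let $\mathcal N_0=\{\ts\}$. For $j\ge1$, let $\mathcal N_j$ be a $\rho2^{-j}$-net of $B(\rho)$ with at most $(3\cdot2^j)^d$ points. Denote by $\theta_j$ a point of $\mathcal N_j$ nearest to $\theta$, and let $j_*$ be the least integer with $2^{-j_*}\le\delta^3$. There are at most $e^{Cdj}$ triples $(v,\theta_j,\theta_{j-1})$ with $v\in\mathcal V$, and $\|\theta_j-\theta_{j-1}\|\le3\rho2^{-j}$. Apply \eqref{eq:bern} at level $j$ with $x$ a large multiple of $s(j+1)$, noting that $d\le2s$. With probability at least $1-Ce^{-s}$, for all $\theta\in B(\rho)$ and $v\in\mathcal V$,
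\[
|v^\T(\Psi-\E\Psi)(\theta_{j_*})v|\le C\sum_{j=0}^{j_*}\Bigl(\sqrt{\rho2^{-j}(j+1)\delta}+(j+1)\delta\Bigr)
\le C\bigl(\sqrt{\rho\delta}+\delta\log^2(e/\delta)\bigr).
\]
Since $\delta\le\rho^2$, we have $\delta\log^2(e/\delta)\le C\delta^{3/4}\le C\sqrt{\rho\delta}$.

It remains to pass from $\theta_{j_*}$ to $\theta$. We use
\[
(v^\T Z)^2|\varphi_\theta-\varphi_{\theta_{j_*}}|\le\frac C{\delta\eta}|Z^\T(\theta-\theta_{j_*})|+C(v^\T Z)^2\one\{(v^\T Z)^2>1/\delta\}.
\]
Recall that $\eta\ge\delta$ and $\|\theta-\theta_{j_*}\|\le\delta^3$. The first term therefore has expectation at most $C\delta$, and sample average at most $C\delta$ when $\|\widehat\Sigma\|\le C$. The second term does not involve $\theta$. By (C3), it has expectation at most $C\delta$ and satisfies \eqref{eq:bern} with $\sigma^2=C\delta$. Its sample average is thus at most $C\delta$ for all $v\in\mathcal V$, with probability at least $1-2e^{-s}$. As $\delta\le\sqrt{\rho\delta}$, the lemma follows.
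\end{proof}

For the last lemma, assume that $h$ is below a small constant. Write $F,V,A,Q,S$ for $F_h,V_h,A_h,Q_h,S_h$. Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and let a prime mark quantities computed from it. Let $F^i$ and $\hth^i$ be $F$ and $\hth$ with $Z_i$ replaced by $Z_i'$. Put
\[
\Delta_i=\hth-\hth^i,\qquad
\zeta_i=Z_i\,\psi\bigl(u_i(\hth^i)/h\bigr)-Z_i'\,\psi\bigl(u_i'(\hth^i)/h\bigr).
\]
Set $\bar\kappa=\lfloor h^{-1/10}\rfloor$. For an integer $1\le\kappa\le\bar\kappa$, let $\Omega_\kappa$ be the event that both samples satisfy
\begin{align}
&\|\widehat\Sigma\|\le C,\qquad\max_i\|Z_i\|^2\le nh^{3/2},\tag{E1}\\
&\sup\nolimits_{\cB}\bigl(\|A-D\|+\|V-D\|\bigr)\le Ch^{11/30},\qquad\sup\nolimits_{\cB}\|Q\|\le Ch^{5/6},\tag{E2}\\
&\|F(\ts)\|\le C_1\kappa h,\tag{E3}\\
&\sup\nolimits_{B(K\kappa h)}\|A-D\|\le C\kappa\sqrt h,\qquad\sup\nolimits_{B(K\kappa h)}\|Q\|\le C\kappa h,\tag{E4}
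\end{align}
where $K=2(C_1+1)/c_0$. The constants can be chosen so that
\begin{equation}\label{eq:good}
\PP(\Omega_\kappa^c)\le Ce^{-\kappa nh^2}\le Ce^{-\kappa p},\qquad
\PP(\Omega_{\bar\kappa}^c)\le C\exp(-n^{1/20}/2).
\end{equation}
To see this, put $\bar s=nh^{19/10}$ and note that $\bar s\ge\max(\kappa nh^2,p,n^{1/20})$. Condition (E1) follows from \eqref{eq:basic}, because $nh^{3/2}=h^{-2/5}\bar s$. Condition (E2) follows from Proposition~\ref{prop:step} with $(\eta,\rho,s)=(h,h^{5/6},\bar s)$. Conditions (E3) and (E4) follow from it with $(\eta,\rho,s)=(h,K\kappa h,\kappa nh^2)$. Part (b) of that proposition does not involve $\rho$, so $C_1$ can be fixed before $K$. The proof of the proposition, given below, uses only Lemmas~\ref{lem:pop} and~\ref{lem:chain}.

\begin{lemma}\label{lem:stable}
Assume (C0)--(C4) and $h\le c$. On $\Omega_\kappa$ the following hold.
\begin{enumerate}
\item[(a)] Each of $F,F^1,\dots,F^n$ has exactly one zero in $\cB$, and this zero lies in $B(K\kappa h)$.
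\item[(b)] $\Delta_i=n^{-1}\bar A_i^{-1}\zeta_i$ for matrices with $\|\bar A_i-D\|\le Ch^{11/30}$. Consequently, for all $i,j$,
\[
\|\Delta_i\|\le\frac Cn(\|Z_i\|+\|Z_i'\|),\qquad|Z_j^\T\Delta_i|+|Z_j'^\T\Delta_i|\le Ch^{3/2}\le h.
\]
\item[(c)] For every unit vector $v$,
\[
\sum_{i=1}^n\Bigl\{v^\T\Bigl(\Delta_i-\frac1nD^{-1}(\xi_i-\xi_i')\Bigr)\Bigr\}^2\le\frac{C\kappa^2h}n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (E1), replacing one observation changes the Jacobian of $F$ by at most $C\sqrt h$. It changes $F(\ts)$ by at most $Ch^{3/4}n^{-1/2}\le h$. Let $\widetilde F$ be any of $F,F^1,\dots,F^n$. By (E2) and (E3), the map $\theta\mapsto\theta+D^{-1}\widetilde F(\theta)$ is $\frac12$-Lipschitz on $\cB$ and moves $\ts$ by at most $K\kappa h/2$. Also $B(K\kappa h)\subset B(Kh^{9/10})\subset\cB$. So the map sends $B(K\kappa h)$ into itself. It has a fixed point there and no other in $\cB$.

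(b) Since $F^i(\hth^i)=F(\hth)=0$,
\begin{equation}\label{eq:swap}
F(\hth^i)-F(\hth)=\zeta_i/n.
\end{equation}
The left side equals $\bar A_i\Delta_i$, where $\bar A_i$ is the average of $A$ over the segment joining $\hth$ and $\hth^i$. Now use (E2) and (E1).

(c) Write $u_j=u_j(\hth)$ and $S=S(\hth)$. Define the $n\times n$ matrix $\mathsf R$ by
\[
\mathsf R_{ij}=\psi\Bigl(\frac{u_j+Z_j^\T\Delta_i}h\Bigr)-\psi\Bigl(\frac{u_j}h\Bigr)-\psi'\Bigl(\frac{u_j}h\Bigr)\frac{Z_j^\T\Delta_i}h.
\]
By (b), $\mathsf R_{ij}=0$ when $|u_j|>2h$. Since $\psi'$ is Lipschitz,
\[
|\mathsf R_{ij}|\le Ch^{-2}(Z_j^\T\Delta_i)^2\,\one\{j\in S\}.
\]
Let $\boldsymbol\Delta$, $\boldsymbol\zeta$, $\boldsymbol\xi$ and $\mathsf Z$ be the $n\times d$ matrices whose $i$th rows are the transposes of $\Delta_i$, $\zeta_i$, $\xi_i-\xi_i'$ and $Z_i\one\{i\in S\}$. The $n$ equations \eqref{eq:swap} become
\begin{equation}\label{eq:matrix}
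\boldsymbol\zeta/n=\boldsymbol\Delta A(\hth)+\mathsf R\mathsf Z/n.
\end{equation}
By (E4), $\|\mathsf Z\|^2=n\|Q(\hth)\|\le C\kappa nh$. By (b) and (E1), $\|\Delta_i\|^2\le Ch^{3/2}/n$. The absolute row and column sums of $\mathsf R$ therefore satisfy
\begin{align*}
\sum_j|\mathsf R_{ij}|&\le Ch^{-2}\|\mathsf Z\Delta_i\|^2\le C\kappa h^{1/2},\\
\sum_i|\mathsf R_{ij}|&\le Ch^{-2}\|\boldsymbol\Delta Z_j\|^2\le Cnh^{-1/2}\|\boldsymbol\Delta\|^2.
\end{align*}
By Schur's test, $\|\mathsf R\|^2$ is at most the largest row sum times the largest column sum. Thus $\|\mathsf R\|\le C\sqrt{\kappa n}\,\|\boldsymbol\Delta\|$, and $\|\mathsf R\mathsf Z\|/n\le C\kappa\sqrt h\,\|\boldsymbol\Delta\|$. Combining this with \eqref{eq:matrix} and (E4) gives
\begin{equation}\label{eq:self}
\|\boldsymbol\Delta D-\boldsymbol\zeta/n\|\le C\kappa\sqrt h\,\|\boldsymbol\Delta\|.
\end{equation}
Here $\kappa\sqrt h\le h^{2/5}$ is small, and $\|\boldsymbol\zeta\|\le C\sqrt n$ by (E1). So \eqref{eq:self} first gives $\|\boldsymbol\Delta\|\le C/\sqrt n$, and then
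\[
\|\boldsymbol\Delta D-\boldsymbol\zeta/n\|\le C\kappa\sqrt{h/n}.
\]

Finally we compare $\boldsymbol\zeta$ with $\boldsymbol\xi$. For $i\notin S$ we have $\psi(u_i/h)=I_i$. Hence, by (b),
\[
\bigl|\psi(u_i(\hth^i)/h)-I_i\bigr|\le C\sqrt h+C\,\one\{i\in S\}.
\]
The same holds for the primed sample, with $S'(\hth)$ in place of $S$. Since (E4) is uniform in $\theta$ for both samples,
\[
\|\boldsymbol\zeta-\boldsymbol\xi\|^2\le Cn\bigl(h\|\widehat\Sigma\|+h\|\widehat\Sigma'\|+\|Q(\hth)\|+\|Q'(\hth)\|\bigr)\le C\kappa nh.
\]
We conclude that $\|\boldsymbol\Delta-\boldsymbol\xi D^{-1}/n\|\le C\kappa\sqrt{h/n}$, which is (c).
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
(a) Apply Lemma~\ref{lem:chain} with $\varphi=H'(x)$ and with $\varphi=\psi'(x)$, and divide by $\eta$. Both functions integrate to one, so Lemma~\ref{lem:pop}(b) places the expectations within $C\rho$ of $D$. The term $\lambda J$ in $A_\eta$ has norm at most $\rho$.

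For $Q_\eta$, let $\chi$ be a $1$-Lipschitz function with $\one_{[-2,2]}\le\chi\le\one_{[-3,3]}$. The choice $\varphi(z,x)=\chi(x)+|\psi(x)-\one\{z^\T\ts\le1\}|$ satisfies the conditions of Lemma~\ref{lem:chain}, and $0\preceq Q_\eta\preceq\Psi$. Hence $\|Q_\eta\|\le C(\rho+\sqrt{\rho s/n})\le C\rho$.

(b) Apply \eqref{eq:bern} for each $v\in\mathcal V$ to $v^\T\xi_i$ and to $v^\T Z_i\{\psi(u_i(\ts)/\eta)-I_i\}$. The first variable has mean zero and $\sigma^2\le C$. By Lemma~\ref{lem:pop}, the second has mean $O(\eta^2)$ and $\sigma^2\le C\eta$. The bounds follow because $s/n\le\eta\le1$.

(c) Let $\bar A$ be the average of $A_\eta$ over the segment from $\ts$ to $\theta$. Then
\[
T_\eta(\theta)-\ts=V_\eta(\theta)^{-1}\bigl\{F_\eta(\ts)+(V_\eta(\theta)-\bar A)(\theta-\ts)\bigr\}.
\]
Part (b) gives $\|F_\eta(\ts)\|\le C\rho$. By (a), the right side is therefore within $C\omega\rho$ of $D^{-1}F_\eta(\ts)$. Use (b) again, together with $\eta^2+\sqrt{\eta s/n}\le\omega\rho$.
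\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $\kappa_*$ be the least $\kappa\le\bar\kappa$ for which $\Omega_\kappa$ occurs, with $\kappa_*=\infty$ if there is none. Since $k\le2+\log p\le3p$, \eqref{eq:good} gives
\begin{equation}\label{eq:kappa}
\E[\kappa_*^k\one\{\kappa_*<\infty\}]\le1+C\sum_{j\ge1}\bigl\{(j+1)e^{-j/3}\bigr\}^k\le C^k.
\end{equation}

\emph{The fluctuation.} Apply \eqref{eq:es} to $U=v^\T r_n$, which has mean zero. The sum $\Xi^2=\sum_i(U-U^i)^2$ is exactly the sum in Lemma~\ref{lem:stable}(c). By that lemma and \eqref{eq:kappa},
\[
\|\Xi\,\one\{\kappa_*<\infty\}\|_{L^k}\le C\sqrt{h/n}.
\]
We always have $\|\Delta_i\|\le2$, so $\|\Xi\|_{L^{2k}}\le Cn$ by (C3). The Cauchy--Schwarz inequality, \eqref{eq:good} and $k\le2+\log n$ give
\[
\|\Xi\,\one\{\kappa_*=\infty\}\|_{L^k}\le Cn\exp\{-n^{1/20}/(4k)\}\le C/n.
\]
This proves \eqref{eq:moment}.

\emph{The shift.} Lemma~\ref{lem:stable}(a), \eqref{eq:good} and \eqref{eq:kappa} show that
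\begin{equation}\label{eq:mse}
\E\|\hth-\ts\|^2\le Ch^2.
\end{equation}
On $\Omega_{\bar\kappa}$ we have $F(\hth)=0$, and always $|v^\T F(\hth)|\le C+Cn^{-1}\sum_i|v^\T Z_i|$. Hence $\|\E F(\hth)\|\le Cn^{-2}$. By symmetry of $\hth$ in the observations,
\[
\E F(\hth)=\E[Z_1\psi(u_1(\hth)/h)]-\lambda J\E\hth.
\]
The vector $\hth^1$ is independent of $Z_1$ and has the same law as $\hth$. Therefore
\begin{equation}\label{eq:balance}
\|\E M_h(\hth)-\lambda J\E\hth+\Gamma\|\le Cn^{-2},
\end{equation}
where
\[
\Gamma=\E\bigl[Z_1\bigl\{\psi(u_1(\hth)/h)-\psi(u_1(\hth^1)/h)\bigr\}\bigr].
\]
On $\Omega_{\bar\kappa}$, Lemma~\ref{lem:stable}(b) bounds the absolute value of the difference in braces by
\[
\frac C{nh}\bigl(\|Z_1\|^2+\|Z_1'\|^2\bigr)\one\{|u_1(\hth^1)|\le2h\}.
\]
Multiply this bound by $|v^\T Z_1|$ and integrate over $Z_1$, with $\hth^1$ and $Z_1'$ held fixed. Lemma~\ref{lem:pop}(a), summed over the coordinate vectors $w$, bounds the result by $C(d+\|Z_1'\|^2)/n$. The complement of $\Omega_{\bar\kappa}$ contributes at most $Cn^{-2}$ to $v^\T\Gamma$. Thus $\|\Gamma\|\le Cd/n\le Ch^2$.

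By Lemma~\ref{lem:pop}(c) and \eqref{eq:mse}, $\E M_h(\hth)$ is within $Ch^2$ of $-D(\E\hth-\ts)$. Also $\lambda\|\E\hth-\ts\|\le Ch^2$. Substituting in \eqref{eq:balance} gives $\|Db_n\|\le Ch^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bahadur}]
Note that $h_1\to0$ and that $h_{g+1}=\max(h,h_g^2)$ for large $n$.

(a) Suppose that $\|\theta^{(g-1)}-\ts\|=O_\PP(h_g)$, which is true for $g=1$. Apply Proposition~\ref{prop:step} with $(\eta,\rho,s)=(h_g,xh_g,xp)$ for a large fixed $x$. Then $\omega=O(h_g+\sqrt{p/(nh_g)})=o(1)$ and $\omega\rho=O(h_g^2+\sqrt{ph_g/n})$. The probability that the conclusions fail, or that $\theta^{(g-1)}\notin B(\rho)$, can be made arbitrarily small by the choice of $x$. This proves the assertion for $q=g$. It also gives $\|\theta^{(g)}-\ts\|=O_\PP(h+h_g^2)=O_\PP(h_{g+1})$, which continues the induction.

(b) Identity \eqref{eq:bahadur} holds by definition. Proposition~\ref{prop:fixed} gives the bound on $b_n$, and with $k=2$ the bound on $\E[r_nr_n^\T]$. With $k=2+\log p$ it gives $\E\|r_n\|_\infty\le Cd^{1/k}\sqrt{kh/n}$, as required. It remains to bound $\varepsilon_{n,q}$. Here $q_0$ may be unbounded, so we cannot use (a).

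Put $\rho_g=c_1h_g^{5/6}$ for a small constant $c_1\le1/2$. Apply Proposition~\ref{prop:step} with $(\eta,\rho,s)=(h_g,\rho_g,\bar s)$. For large $n$, its conditions hold for all $g$, and
\[
\omega\le2h_1^{11/30},\qquad\omega\rho_g\le c_1^2h_g^{5/3}+h^{19/20}.
\]
There are only $q_0\le2+\log_2n$ distinct bandwidths, and $\bar s\ge n^{1/20}$. So with probability tending to one, for all $g$ and all $\theta\in B(\rho_g)$,
\[
\|T_{h_g}(\theta)-\ts\|\le C\bigl(c_1^2h_{g+1}^{5/6}+h^{19/20}\bigr).
\]
The constant $C$ does not depend on $c_1$. If $Cc_1\le1/2$, the right side is at most $\rho_{g+1}$ for large $n$. Moreover, $\theta^{(0)}\in B(\rho_1)$ with probability tending to one, because $a_n=o(\rho_1)$. On these events, $\theta^{(g)}\in B(h^{5/6}/2)$ for every $g\ge q_0-1$.

Suppose that $\Omega_{\bar\kappa}$ also occurs. For $\theta\in\cB$, let $\bar A$ be the average of $A$ over the segment from $\hth$ to $\theta$. Since $F(\hth)=0$,
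\[
T_h(\theta)-\hth=V(\theta)^{-1}(V(\theta)-\bar A)(\theta-\hth).
\]
By (E2), the matrix on the right has norm at most $Ch^{11/30}\le h^{1/3}$. Also $\|\theta^{(q_0-1)}-\hth\|\le h^{5/6}/2+Kh^{9/10}\le h^{5/6}$. Hence
\[
\|\varepsilon_{n,q}\|\le h^{5/6+(q-q_0+1)/3}=h^{1/2}\,h^{(q-q_0+2)/3},
\]
which is at most $\sqrt{h/n}$ by \eqref{eq:q}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
We may take $\|v\|=1$. By Lemma~\ref{lem:pop}(d) and (C3), $c\le\sigma_v\le C$ and $\E|v^\T D^{-1}\xi_1|^3\le C$. By the Berry--Esseen theorem, the distribution function of $\sqrt n\,v^\T D^{-1}\bar\xi/\sigma_v$ is uniformly within $C/\sqrt n$ of $\Phi$. Theorem~\ref{thm:bahadur}(b) and Chebyshev's inequality give
\[
\sup_{\|v\|=1}\PP\bigl(\sqrt n\,|v^\T(r_n+\varepsilon_{n,q})|>h^{1/4}\bigr)\to0.
\]
The first assertion follows from \eqref{eq:bahadur}.

With probability tending to one, (E2) holds and both $\theta^{(q-1)}$ and $\theta^{(q)}$ lie in $\cB$. Then $\|\widehat D-D\|\le Ch^{11/30}$ and
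\[
\Bigl\|\widehat G-\frac1n\sum_i\xi_i\xi_i^\T\Bigr\|\le\|Q(\theta^{(q)})\|\le Ch^{5/6}.
\]
By \eqref{eq:bern} on the net $\mathcal V$, $\|n^{-1}\sum_i\xi_i\xi_i^\T-G\|=O_\PP(\sqrt{p/n})$. The second assertion now follows from Lemma~\ref{lem:pop}(d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
By Theorem~\ref{thm:normal}, uniformly over unit vectors $v$,
\begin{equation}\label{eq:cover}
\pi_n(v)=\Phi(z-\nu_v)-\Phi(-z-\nu_v)+o(1).
\end{equation}
The main term is an even function of $\nu_v$ with bounded second derivative. Since $\lambda=o(n^{-1/2})$,
\[
|\pi_n(v)-(1-\alpha)|\le Cn(v^\T b_n)^2+o(1).
\]
The sum of $n(v^\T b_n)^2$ over an orthonormal basis is $n\|b_n\|^2\le Cp^2/n$. This proves (a) and (b).

For (c), let $OZ$ have the law of $Z$, and put $\Sigma=\E[ZZ^\T]$. Then $O\Sigma O^\T=\Sigma$, so $O$ is invertible and $\|O\|\le C$ by Lemma~\ref{lem:pop}(d). Also $L(O^\T\theta)=L(\theta)$, so $O^\T\ts=\ts$. Let $\hth_O$ be $\hth$ computed from $OZ_1,\dots,OZ_n$. It has the same law as $\hth$, and the score of this sample is $\theta\mapsto OF(O^\T\theta)$.

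Apply Lemma~\ref{lem:stable}(a) to both samples. Outside an event of probability $Cn^{-2}$, the point $O^\T\hth_O$ is a zero of $F$ in $B(Ch^{9/10})\subset\cB$, and so it equals $\hth$. Taking expectations gives
\begin{equation}\label{eq:symm}
\|O^\T b_n-b_n\|\le Cn^{-2}.
\end{equation}
If $Ov=-v$, it follows that $|v^\T b_n|\le Cn^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lfloor\min(p/3,c_1n)\rfloor$, where the absolute constant $c_1\le1/4$ is chosen below. Then $k\ge1$ for $n\ge1/c_1$. For $w\in\{-1,1\}^k$, set
\[
\mu_w=\bigl(\sqrt{1-k/n},\ w^\T/\sqrt n,\ 0,\dots,0\bigr)^\T,
\]
and use the subscript $w$ in place of $\mu_w$. There are $\ell=p-k-1\ge p/3$ zero entries. Let $N_i$ consist of the last $\ell$ coordinates of $Z_i$, and let $\mathcal Z$ collect all the other coordinates of the sample.

Draw $w$ uniformly, draw the data from $\PP_w$, and then draw $w'$ from the posterior law of $w$ given $\mathcal Z$. The $N_i$ are standard Gaussian vectors, independent of each other and of $(w,w',\mathcal Z)$. The pairs $(w,\text{data})$ and $(w',\text{data})$ have the same law. Hence so do $R_w$ and $R_{w'}$.

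\emph{Step 1: $w$ and $w'$ are far apart.} The posterior is a product measure, and the sufficient statistic for $w_j$ has law $N(w_j,1)$. So $\pi_0=\PP(w_j\ne w_j')$ is a positive absolute constant. Call two sign vectors separated if they differ in at least $\pi_0k/2$ places. The number of differences between $w$ and $w'$ lies in $[0,k]$ and has mean $\pi_0k$. They are therefore separated with probability at least $\pi_0/2$.

\emph{Step 2: separated vectors disagree on many indicators.} By Claim~\ref{claim}, $I_{i,w}=\one\{\bar\mu_w^\T Z_i\le\tau\}$, which depends on the data only through $\mathcal Z$. Let $\mathcal M(w,w'')$ be the number of $i$ with $I_{i,w}\ne I_{i,w''}$. Fix separated $w$ and $w''$. The angle $\beta$ between $\mu_w$ and $\mu_{w''}$ satisfies $\beta\le\pi/3$ and $\sin\beta\ge c\sqrt{k/n}$. Under $\PP_w$,
\[
\bar\mu_w^\T Z=U,\qquad\bar\mu_{w''}^\T Z=U\cos\beta+U'\sin\beta,
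\]
where $U\sim N(1,1)$ and $U'\sim N(0,1)$ are independent. The two indicators differ if $\tau<U\le\tau+\sin\beta$ and $U'\le-1$. This event has probability at least $c_2\sqrt{k/n}$, where $c_2$ does not depend on $c_1$. By the binomial Chernoff bound,
\[
\PP_w\bigl(\mathcal M(w,w'')<c_2\sqrt{kn}/2\text{ for some $w''$ separated from $w$}\bigr)\le2^ke^{-c_2\sqrt{kn}/8}.
\]
Since $\sqrt{kn}\ge k/\sqrt{c_1}$, this is at most $\pi_0/4$ when $c_1$ is small. Together with Step 1, it shows that $\mathcal M(w,w')\ge c_2\sqrt{kn}/2$ with probability at least $\pi_0/4$.

\emph{Step 3: the two remainders cannot both be small.} The estimator cancels in $R_w-R_{w'}$. By Claim~\ref{claim}, the last $\ell$ coordinates of this difference equal a function of $(w,w')$ minus
\[
\frac1{n\tau\gamma}\sum_iN_i(I_{i,w}-I_{i,w'}).
\]
Given $(w,w',\mathcal Z)$, they form a Gaussian vector with covariance $\sigma^2\Id$, where $\sigma=\mathcal M(w,w')^{1/2}/(n\tau\gamma)$. On the event of Step 2, $\sigma\ge c\,t_{n,p}$. By Anderson's inequality, a nonzero mean cannot increase the probability that a Gaussian vector lies in a symmetric convex set. So each of the events
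\[
|v^\T(R_w-R_{w'})|\ge\sigma/2,\qquad\|R_w-R_{w'}\|\ge\sigma\sqrt\ell/2
\]
has conditional probability bounded below by a positive absolute constant. Since $R_w$ and $R_{w'}$ have the same law, the triangle inequality gives both assertions on average over $w$. Each therefore holds for some $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Here $h^2=p/n$. Write $Z=U\bar\mu+W$ with $U=\bar\mu^\T Z$. The map $O=2\bar\mu\bar\mu^\T-\Id$ preserves the law of $Z$. By \eqref{eq:symm}, the part of $b_n$ orthogonal to $\bar\mu$ is $O(n^{-2})$. We find $\bar\mu^\T b_n$ by evaluating the two terms in \eqref{eq:balance}.

For $\theta\in\cB$, write $\delta=\theta-\ts=\delta_\parallel\bar\mu+\delta_\perp$ with $\delta_\perp\perp\bar\mu$. We have $\psi(x/h)=\int\psi'(t)\one\{x\ge ht\}\,dt$ and $\Lambda(x)=\E[U\one\{U\le x\}]$. As $U$ and $W$ are independent,
\[
\bar\mu^\T M_h(\theta)=\int\psi'(t)\,\E\Lambda\Bigl(\frac{1-ht-W^\T\delta_\perp}{1/\tau+\delta_\parallel}\Bigr)dt.
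\]
The function $\Lambda$ has bounded derivatives, with $\Lambda(\tau)=0$, $\Lambda'(\tau)=\tau\gamma$ and $\Lambda''(\tau)=\gamma(1+\tau-\tau^2)$. The variable $W^\T\delta_\perp$ has mean zero and variance $\|\delta_\perp\|^2$. Taylor's formula and \eqref{eq:psi} give
\[
\bar\mu^\T M_h(\theta)=-\tau^3\gamma\,\delta_\parallel+\tfrac12\tau^2\gamma(1+\tau-\tau^2)\bigl(\|\delta_\perp\|^2-m_2h^2\bigr)+O(\delta_\parallel^2+\|\delta\|^3+h^3).
\]
Now take $\theta=\hth$, so that $\delta=D^{-1}\bar\xi+b_n+r_n$. Proposition~\ref{prop:fixed} and Claim~\ref{claim} give
\[
\E\delta_\parallel^2=O(n^{-1}+h^4)=o(h^2),\qquad\E\|\delta_\perp\|^2=\frac{h^2}{\tau^2\gamma}+o(h^2).
\]
Also $\E\|\delta\|^3\le h^{5/6}\E\|\delta\|^2=o(h^2)$. Hence
\begin{equation}\label{eq:first}
\bar\mu^\T\E M_h(\hth)=-\tau^3\gamma\,\bar\mu^\T b_n+\tfrac12h^2(1+\tau-\tau^2)(1-m_2\tau^2\gamma)+o(h^2).
\end{equation}

We turn to $\Gamma$. Since $p/\log n\to\infty$, Bernstein's inequality for the Gaussian coordinates shows that, with probability $1-O(n^{-4})$,
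\[
\|Z_1\|^2+\|Z_1'\|^2\le Cp,\qquad Z_1^\T D^{-1}Z_1=\frac p{\tau\gamma}+o(p),\qquad Z_1^\T D^{-1}Z_1'=o(p).
\]
The $o(p)$ terms here have nonrandom bounds. Put $u=u_1(\hth^1)$. If $\Omega_{\bar\kappa}$ also occurs, Lemma~\ref{lem:stable}(b) gives $Z_1^\T\Delta_1=h^2\psi(u/h)/(\tau\gamma)+o(h^2)$. Since $u_1(\hth)=u-Z_1^\T\Delta_1$,
\[
\psi(u_1(\hth)/h)-\psi(u/h)=-\frac h{\tau\gamma}(\psi\psi')(u/h)+o(h)\one\{|u|\le2h\}.
\]
Multiply by $\bar\mu^\T Z_1$ and take expectations. The exceptional events contribute $O(n^{-2})$. Condition on $\hth^1$, and use Lemma~\ref{lem:pop}(b) with $k=\psi\psi'$ for the main term and Lemma~\ref{lem:pop}(a) for the error. As $\bar\mu^\T D\ts=\tau^2\gamma$, we obtain
\[
\bar\mu^\T\Gamma=-\tfrac12\tau h^2+o(h^2).
\]
Adding \eqref{eq:first} and using \eqref{eq:balance} gives $\tau\,\bar\mu^\T b_n=\varrho h^2+o(h^2)$, which is the stated expansion.

Since $\tau<3/4$, $\gamma<2/5$ and $0\le m_2\le1$, we have $\varrho\ge35/36-5/8>1/3$. Thus $\nu_{\ts}$ has exact order $p/\sqrt n$, and the statements on coverage follow from \eqref{eq:cover}.
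\end{proof}

\subsection{Proofs of Auxiliary Results}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
Let $L_n$ be the empirical hinge loss. Symmetrization and the contraction inequality for Rademacher sums give
\[
\E\sup_{\theta\in B(\rho)}\bigl|(L_n-L)(\theta)-(L_n-L)(\ts)\bigr|\le C\rho\sqrt{p/n}.
\]
Suppose that $L_n(\theta^{(0)})\le L_n(\ts)+\delta_n$ with probability tending to one, where $0\le\delta_n\to0$. Take $\rho=x(\sqrt{\delta_n}+\sqrt{p/n})$ with $x$ large and fixed. If $\theta^{(0)}\notin B(\rho)$, convexity gives a point on the boundary of $B(\rho)$ at which $L_n\le L_n(\ts)+\delta_n$. By \eqref{eq:growth}, the supremum above is then at least $c\rho^2/2$. By Markov's inequality, this has probability at most $C/x$. Hence $\|\theta^{(0)}-\ts\|=O_\PP(\sqrt{\delta_n}+\sqrt{p/n})$.

Part (a) is the case $\delta_n=0$, with $m$ in place of $n$. In (b), each step follows a negative subgradient of $L_n$, of norm at most $\|\widehat\Sigma\|^{1/2}$. Therefore
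\[
\|\vartheta_{t+1}-\ts\|^2\le\|\vartheta_t-\ts\|^2-2\ell^{-1/2}\{L_n(\vartheta_t)-L_n(\ts)\}+\|\widehat\Sigma\|/\ell.
\]
Summing over $t<\ell$ and using convexity and \eqref{eq:basic}, we may take $\delta_n=C\ell^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim}]
We have $Z=U\bar\mu+W$, where $U\sim N(1,1)$. The vector $W$ is independent of $U$, symmetric, and has identity covariance on the orthogonal complement of $\bar\mu$. Direct integration gives $\Lambda(x)=\E[U\one\{U\le x\}]$ and $\Lambda'(x)=x\phi(x-1)$. So $\Lambda(0)<0$, and $\Lambda$ is strictly increasing on $(0,\infty)$. Also $\Lambda(3/4)\ge\frac12-\frac54\phi(0)>0$. This proves the assertions on $\tau$.

At $\theta=\bar\mu/\tau$ we have $u(\theta)=1-U/\tau$ and $\E[Z\one\{U\le\tau\}]=\Lambda(\tau)\bar\mu=0$. Hence this point minimizes $L$. The density of $\epsilon$ at zero is $\tau\gamma$, so $D=\tau\gamma\,\E[ZZ^\T\,|\,U=\tau]$, which is the stated matrix. The formula for $G$ follows from $\PP(U\le\tau)=\Phi(\tau-1)=\gamma$. Conditions (C0)--(C3) hold with $e=\bar\mu$.
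\end{proof}

\end{document}
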